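# Faithfulness for Learning Discrete Causal Graphs from Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs with unobserved confounders restrict the observational distribution through inequalities as well as equalities. Learning a graph from these restrictions requires an extended form of faithfulness: every constraint satisfied by the data should be entailed by the true graph. For equalities this holds almost always. We ask whether it can hold at all for inequalities, and show that the answer depends on the size of the domains. First, on bounded domains a large random DAG has, with high probability, no faithful distribution. Some DAGs are missed by every parsimonious score, at every value of their parameters. Second, on unbounded domains we prove an identity theorem: two causal models that agree near one distribution agree everywhere. It holds exactly for a class that includes all ancestral graphs and all graphs with at most one confounder per c-component. For arbitrary graphs it holds up to merging confounders that have identical descendants. Third, we give a score that recovers the model in the same sense, with all its inequalities, on an open and dense set of distributions.

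## 1 Introduction

Causal discovery reasons from the constraints found in a distribution back to the graph that imposed them. For conditional independence, two theorems support this step. Geiger and Pearl [8] showed that every DAG has a *faithful* distribution, one that satisfies only the independences the DAG entails. Meek [10] showed that almost every parameter value gives such a distribution, even for binary variables. Meek's argument covers every polynomial equality, and hence also the Verma constraints that arise under confounding [5].

Confounded graphs also entail inequalities. In the instrumental variable (IV) graph, $Z\to X\to Y$ with a confounder of $X$ and $Y$, Pearl [11] showed that

$$\sum_y \max_z P(x,y\mid z)\le 1\quad\text{for all }x. \tag{1}$$

Bellot, Zhang and Bareinboim [2] propose to learn from all such constraints. They ask for a score that is *sound*, preferring graphs that can generate the data, and *parsimonious*, preferring the smaller of two nested models that both can. They also appeal to an extended faithfulness assumption. The preference for smaller models goes back to Pearl and Verma [12].

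Neither classical theorem carries over directly. The distributions satisfying Eq. (1) have positive volume, so an inequality can hold by accident with positive probability. The usual existence proof also breaks down. It takes one counterexample for each false constraint and forms their product. A distribution in which $X$ is constant and $Y=Z$ is a fair bit violates Eq. (1). Its product with an independent fair bit at $X$, however, is generated by the IV graph through $X=Z\oplus U$ and $Y=X\oplus U$. Combining two distributions can thus erase a violation.

Earlier work derives the inequalities of a given graph [16, 18] or compares graphs two at a time [1, 4, 6]. Ansanelli, Wolfe and Spekkens [1] note that a particular distribution may be compatible with several inequivalent graphs. A learner needs one distribution that separates the true graph from all its competitors at once. To our knowledge, it has been open whether such distributions exist.

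We prove that on bounded domains they often do not. For some DAGs, every compatible distribution is also generated by a strictly smaller causal model with the same equality constraints (Thm. 1). This obstacle applies to every parsimonious score. We then prove that on unbounded domains a generic distribution determines the entire model, up to a merging of confounders that is unnecessary for a broad class of graphs (Thm. 2). A single score recovers it (Thm. 3). Here "generic" means open and dense, as in topological treatments of ordinary faithfulness [3, 9]. All proofs are in Appendix A.

### 1.1 Preliminaries

A *causal graph* $G$ consists of a DAG over the observed variables $\mathbf V$ and a set of parentless exogenous variables with children in $\mathbf V$. Every observed variable has an exogenous parent. An exogenous variable with several children is a *confounder*, and we call a graph without confounders simply a DAG. A structural causal model (SCM) over $G$ gives the exogenous variables independent distributions and makes each observed variable a function of its parents.

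An exogenous variable whose children are all children of another one can be absorbed into it [4]. We always do this, so there are finitely many graphs over $\mathbf V$. Each observed variable can still use private randomness. We write $De(U)$ for the set of observed descendants of $U$.

Observed variables take values in $\mathbb N=\{0,1,\dots\}$. A *finite domain* is a product $\Omega$ of sets $\Omega_V=\{0,\dots,d_V-1\}$ with $d_V\ge2$. Let $\mathcal M_\Omega(G)$ be the set of distributions on $\Omega$ induced by SCMs over $G$. The exogenous variables may be taken finite, with cardinalities bounded in terms of $\Omega$ [15, 19]. In particular, $\mathcal M_\Omega(G)$ is compact.

The *model* $\mathcal M(G)$ is the closure of $\bigcup_\Omega\mathcal M_\Omega(G)$ in total variation. Any SCM can be truncated to $\Omega$ by replacing out-of-range outputs with $0$, and this changes only the outcomes that lay outside $\Omega$. Hence $\mathcal M(G)$ contains every distribution on $\mathbb N^{\mathbf V}$ that $G$ induces. By compactness, its members supported on $\Omega$ are exactly $\mathcal M_\Omega(G)$. So $\mathcal M(G)\subseteq\mathcal M(H)$ means that, on every finite domain, $G$ entails all the constraints of $H$.

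## 2 Failure of Faithfulness on Bounded Domains

We begin by making the assumption precise.

**Definition 1** (Extended faithfulness). *A distribution $P\in\mathcal M(G)$ is faithful to $G$ within a family of graphs $\mathcal H$ if, for all $H\in\mathcal H$,*

$$P\in\mathcal M(H)\ \Longrightarrow\ \mathcal M(G)\subseteq\mathcal M(H). \tag{2}$$

The smaller the family, the easier Eq. (2) is to satisfy. Our negative and positive results use the same family, given by the next two definitions.

**Definition 2** (Rivals). *Let $\mathcal C(G)$ be the collection of sets of observed variables that have a common exogenous ancestor in $G$. A graph $H$ is a rival of $G$ if $\mathcal C(H)\subseteq\mathcal C(G)$.*

Any other graph postulates a common ancestor that $G$ lacks, and the score of Sec. 4 removes it by a penalty. Every graph whose model is contained in $\mathcal M(G)$ is a rival, by Thm. 2(i) below.

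**Definition 3** (Anchored graphs). *An exogenous variable $U$ is traceable if no other exogenous variable $U'$ has $De(U')\supseteq De(U)$. A graph is anchored if every observed variable descends from a traceable exogenous variable.*

Each of the following conditions implies that a graph is anchored.

- Every variable without observed parents has a single exogenous parent, which is then traceable. This covers DAGs and all graphs with at most one confounder per c-component, such as the IV, front-door and Verma graphs.
- No confounder has two children of which one is an ancestor of the other. Then $De(U)$ determines the children of $U$, so every $U$ with maximal $De(U)$ is traceable. This covers all ancestral graphs.

A graph that is not anchored is $Y_1\leftarrow X\to Y_2$ with a separate confounder on each edge.

### 2.1 Covering a model by smaller models

Let $\mathbf V=\mathbf B\cup\{W\}\cup\{A_1,\dots,A_K\}$, and let $G_0$ be a DAG on $\mathbf B\cup\{W\}$ in which $W$ has no children. Let $G^+$ extend $G_0$ by making $\mathbf B$, $W$ and $A_1,\dots,A_{k-1}$ the parents of each $A_k$.

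For a three-element set $S\subseteq\{1,\dots,K\}$, obtain $H_S$ from $G^+$ by deleting all edges out of $W$ and adding four confounders:

- $U_0$, whose children are all the $A_k$;
- for each $s\in S$, a confounder $U_s$ whose children are $W$ and all $A_k$ with $k\ne s$.

The variable $W$ has no causal effect in $H_S$. The marginal of $\mathbf B\cup\{W\}$ still factorizes according to $G_0$, and this is the only restriction that $G^+$ imposes. Therefore $\mathcal M_\Omega(H_S)\subseteq\mathcal M_\Omega(G^+)$. The next two results show that these submodels together fill the larger model, although each misses part of it.

**Proposition 1** (Covering). *Let $\Omega$ be a finite domain and $q=|\Omega_W|$. If $I\subseteq\{1,\dots,K\}$ has $|I|\ge 3\,|\Omega_{\mathbf B}|\,(q^3-q)$, then*

$$\mathcal M_\Omega(G^+)=\bigcup_{S\subseteq I,\ |S|=3}\mathcal M_\Omega(H_S). \tag{3}$$

**Proposition 2** (Separation). *Let $Z_1,Z_2\in\mathbf B$ be distinct variables that are not parents of $W$ in $G_0$. Let $G$ be any graph in which $W,Z_1,Z_2$ are parents of $A_s$ for all $s\in S$. Then some distribution over binary variables lies in $\mathcal M(G)\setminus\mathcal M(H_S)$.*

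The idea behind Prop. 1 is as follows. Draw one response string $(A_1,\dots,A_K)$ for each value of $W$. These strings separate from one another at no more than $q-1$ positions. At any other position, the next letter follows from the previous ones without knowledge of $W$. Most positions therefore need to know $W$ only rarely. The three confounders $U_s$ cannot reveal $W$ to all three variables $A_s$ all the time, but a majority vote reveals it to each of them often enough.

### 2.2 Graphs that have no faithful distribution

**Theorem 1.**

*(a) Let $d\ge2$ and $n\ge 3d^3(d^3-d)+4$. There is a DAG $G$ on $n$ variables with the following property. On every finite domain with all $|\Omega_V|\le d$,*

$$\mathcal M_\Omega(G)=\mathcal M_\Omega(H_1)\cup\dots\cup\mathcal M_\Omega(H_t),\qquad \mathcal M_\Omega(H_i)\subsetneq\mathcal M_\Omega(G), \tag{4}$$

*for anchored rivals $H_i$ that entail exactly the same polynomial equalities on $\Omega$ as $G$.*

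*(b) Fix $p\in(0,1)$, and let $d=d_n\ge2$ satisfy $\log d=o(\log n)$. Draw a DAG $G$ on $\{1,\dots,n\}$ by including each edge $i\to j$, $i<j$, independently with probability $p$. With probability tending to $1$, no distribution with at most $d$ values per variable is faithful to $G$ within its anchored rivals.*

A fortiori, these graphs have no distribution on such domains that is faithful within all graphs. For binary variables, part (a) applies from $n=148$. We have not optimized this number.

Part (a) has a direct consequence for scores. Following [2, Thm. 2], consider a score computed from an i.i.d. sample of $P$ on $\Omega$, with lower values preferred. Call it

- *sound* if it strictly prefers $H$ to $H'$, with probability tending to $1$, whenever $P\in\mathcal M_\Omega(H)\setminus\mathcal M_\Omega(H')$;
- *parsimonious* if it does so whenever $P\in\mathcal M_\Omega(H)\subsetneq\mathcal M_\Omega(H')$.

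**Corollary 1.** *Take $G$ and $\Omega$ as in Thm. 1(a), any $P\in\mathcal M_\Omega(G)$, and any parsimonious score. With probability tending to $1$, no best-scoring graph has the model $\mathcal M_\Omega(G)$.*

*Suppose also that the score is sound and that $P$ has only the conditional independences entailed by $G$. Then, with probability tending to $1$, every best-scoring graph contains a confounder.*

Thus such a score reports confounding for almost every parameter value of an unconfounded system. This includes the score $\mathcal S_{\mathrm{WBIC}}$ of [2] whenever it has the two properties. The ability to distinguish every pair of models does not imply the ability to recover the true one.

## 3 Generic Faithfulness on Unbounded Domains

The covering argument relies on $W$ and $\mathbf B$ having few values. When new values are available, a small perturbation of one distribution can contain a copy of any other. The difficulty is to prevent a competing graph from using the perturbation as a channel, as the IV graph used the fair bit in Sec. 1.

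We mark the copy with random flags. Each flag originates at an exogenous variable and is displayed by all its descendants. Their agreement forces any SCM that explains the data to generate the flag at a common ancestor. Using perfect agreement to locate a common cause is an idea from [7, 14, 17]. Here it guarantees that conditioning on the flags leaves the competitor's exogenous variables independent.

Flags cannot separate exogenous variables that have the same descendants, which motivates the following notation. Let $\mathcal J$ be a family of maximal members of $\mathcal C(G)$. Obtain $G_{\mathcal J}$ by merging, for each $C\in\mathcal J$, all exogenous variables with $De(U)=C$ into one that has all their children. When $\mathcal J$ consists of all maximal members, we write $G^\flat$.

**Proposition 3** (Embedding). *Let $\mathcal J$ be a family of maximal members of $\mathcal C(G)$ that covers $\mathbf V$. Let $P_0\in\mathcal M(G)$ and $Q\in\mathcal M(G_{\mathcal J})$ have finite support, and let $0<\varepsilon<1$. There is a finitely supported $P\in\mathcal M(G)$, within total variation $\varepsilon$ of $P_0$, such that every graph $H$ with $P\in\mathcal M(H)$ satisfies:*

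1. *$\mathcal J\subseteq\mathcal C(H)$;*
2. *if the members of $\mathcal J$ are maximal in $\mathcal C(H)$, then $Q\in\mathcal M(H_{\mathcal J})$.*

This turns a local inclusion between models into a global one.

**Theorem 2** (Identity theorem). *Let $G$ and $H$ be arbitrary causal graphs. Suppose that $\mathcal M(H)$ contains a nonempty relatively open subset of $\mathcal M(G)$. Then:*

*(i) $\mathcal C(G)\subseteq\mathcal C(H)$;*

*(ii) if $H$ is a rival of $G$, then $\mathcal M(G^\flat)\subseteq\mathcal M(H^\flat)$;*

*(iii) if $H$ is an anchored rival of $G$, then $\mathcal M(G)\subseteq\mathcal M(H)$.*

In particular, suppose two models coincide in a neighbourhood of one common distribution. By (i) the graphs are rivals of each other, so $\mathcal M(G^\flat)=\mathcal M(H^\flat)$. If both are anchored, then $\mathcal M(G)=\mathcal M(H)$.

Define the *generic set* of $G$ by

$$\mathcal O(G)=\mathcal M(G)\setminus\bigcup\big\{\mathcal M(H):\ \mathcal M(H)\cap\mathcal M(G)\text{ has empty interior in }\mathcal M(G)\big\}. \tag{5}$$

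**Corollary 2.** *For every causal graph $G$, the set $\mathcal O(G)$ is open and dense in $\mathcal M(G)$, and its members are faithful to $G$ within its anchored rivals. There is a finite $d_0(n)$ such that, for every $G$ on $n$ variables and every finite domain with all $|\Omega_V|\ge d_0(n)$, the set $\mathcal O(G)\cap\mathcal M_\Omega(G)$ is nonempty and relatively open.*

Thm. 1(a) shows that $d_0(n)$ must grow at least as fast as a constant times $n^{1/6}$. For conditional independence, two values per variable suffice for every $n$.

## 4 A Score That Recovers the Model

Let $r(H)$ be the number of graphs whose model is contained in $\mathcal M(H)$. Order the distinct triples

$$\big(|\mathcal C(H)|,\ r(H^\flat),\ r(H)\big)$$

lexicographically, and let $\operatorname{pen}(H)$ be the position of the triple of $H$. Given an i.i.d. sample of size $N$, let $\hat P_N$ be the empirical distribution and $k_N$ the number of distinct observations. Define

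$$\mathcal S(H)=\inf_{Q\in\mathcal M(H)}\|\hat P_N-Q\|_{\mathrm{TV}}+\Big(\frac{k_N}{N}\Big)^{1/4}\operatorname{pen}(H). \tag{6}$$

No bound on the domains is required.

**Theorem 3.** *Let the sample be drawn from $P\in\mathcal O(G)$. With probability tending to $1$ as $N\to\infty$:*

1. *every minimizer $\hat H$ of $\mathcal S$ over all graphs has $\mathcal M(\hat H^\flat)=\mathcal M(G^\flat)$;*
2. *if $G$ is anchored, every minimizer $\hat H$ over anchored graphs has $\mathcal M(\hat H)=\mathcal M(G)$.*

In the second case, the output has exactly the equality and inequality constraints of the true graph, on every domain.

## 5 Conclusions

Whether inequality constraints can identify a causal model depends on the domains of the observed variables. On bounded domains, the required faithfulness assumption is unsatisfiable for most large random DAGs, and parsimony can exclude the true graph at every parameter value. On unbounded domains, the assumption holds generically against anchored rivals, and a score recovers the model.

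The positive results have three limits. They are topological, so the distinguishing events may be rare and a particular prior need not give $\mathcal O(G)$ large mass. The score in Eq. (6) establishes identifiability, and we do not give an algorithm for evaluating it. Finally, for graphs that are not anchored we identify only $\mathcal M(G^\flat)$. Whether Thm. 2(iii) holds for all rivals remains open.

## A Proofs

We use the following standard fact twice.

**Lemma 1.** *Let $(U_i)$ be finitely many independent variables. If a bounded random variable $F$ is almost surely a function of $U_{I_j}$ for each of finitely many index sets $I_j$, then it is almost surely a function of $U_{\bigcap_j I_j}$.*

*Proof.* For two sets, independence gives $F=\mathbb E[\mathbb E[F\mid U_{I_1}]\mid U_{I_2}]=\mathbb E[F\mid U_{I_1\cap I_2}]$. The general case follows by induction. □

### A.1 Bounded domains

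**Proof of Prop. 1.** One inclusion was shown in Sec. 2.1. For the other, fix $P\in\mathcal M_\Omega(G^+)$ and a factorization of it according to $G^+$. Let $P(w\mid\pi)$ be the mechanism of $W$, where $\pi$ is the value of its observed parents. Let $P_{b,w}$ be the law of the string $(A_1,\dots,A_K)$ given $\mathbf B=b$ and $W=w$. Put $\eta=1/(q(q+1))$.

*Step 1: choosing $S$.* For each $b$, draw independent strings $a^w\sim P_{b,w}$, one for each $w\in\Omega_W$. Call position $k$ a *fork* if two of these strings first differ at $k$. Their prefix tree has at most $q$ leaves, so there are at most $q-1$ forks. Hence

$$\sum_{k\in I}\sum_b\Pr\nolimits_b(k\text{ is a fork})\le|\Omega_{\mathbf B}|\,(q-1).$$

Let $S$ consist of three indices in $I$ with the smallest inner sums. For every $b$,

$$\Pr\nolimits_b(S\text{ contains a fork})\le\frac{3|\Omega_{\mathbf B}|(q-1)}{|I|}\le\eta .$$

Condition the family $(a^w)_w$ on having no fork in $S$, and let $P'_{b,w}$ be the resulting law of $a^w$. Then $(1-\eta)P'_{b,w}\le P_{b,w}$, so for some distribution $R_{b,w}$,

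$$P_{b,w}=(1-\eta)P'_{b,w}+\eta R_{b,w}. \tag{7}$$

*Step 2: generating $W$.* We now build an SCM over $H_S$. The variables in $\mathbf B$ keep their mechanisms.

For each $s\in S$ and each $\pi$, the confounder $U_s$ holds an independent symbol $\sigma_s(\pi)\in\Omega_W\cup\{\bot\}$ with

$$\Pr(\sigma_s(\pi)=w)=\sqrt{P(w\mid\pi)/(q+1)}.$$

By Cauchy–Schwarz, these probabilities sum to less than $1$.

If at least two of the three symbols for the actual $\pi$ equal $w$, set $W=w$. This has probability at most $3P(w\mid\pi)/(q+1)\le P(w\mid\pi)$. In the remaining case we can therefore draw $W$, using further randomness stored in one $U_s$, so that its overall law is $P(\cdot\mid\pi)$.

Each $A_k$ with $k\notin S$ sees $\mathbf B$ and all three $U_s$, so it can compute $W$. Each $A_s$ with $s\in S$ sees two of the three symbols.

*Step 3: defining a target string.* For each $b$, the confounder $U_0$ holds a family $(a^w)_w$ drawn from the conditioned law of Step 1. Independently, it holds a uniform $w^*\in\Omega_W$ and a string $a^*\sim R_{b,w^*}$. We use the entries for the actual value $b$, which every $A_k$ sees.

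Let $e$ be the first position at which $a^*$ leaves the prefix tree of $(a^w)_w$, with $e=\infty$ if it never does. Put $s^*=e$ if $e\in S$, and $s^*=\min S$ otherwise. Let $E$ be the event that both symbols seen by $A_{s^*}$ equal $w^*$. This event implies $W=w^*$. Define

$$\tau=\begin{cases}a^*&\text{on }E,\\ a^W&\text{otherwise.}\end{cases}$$

This use of a guess that is discarded when wrong resembles data-rejection models of Bell experiments [13].

Given $\mathbf B=b$ and $W=w$, the variable $U_0$ retains its prior law. Given $U_0$ as well, $E$ has probability $\mathbb 1\{w^*=w\}/(q+1)$. This depends on $U_0$ only through $w^*$, and it averages to $\eta$. So, given $(b,w)$, the string $\tau$ has law $\eta R_{b,w}+(1-\eta)P'_{b,w}$. By Eq. (7), this law is $P_{b,w}$.

*Step 4: producing the target.* We show by induction on $k$ that $A_k$ can output $\tau_k$. If $k\notin S$, then $A_k$ sees everything used to define $\tau$.

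Let $k\in S$. Then $A_k$ sees $b$, $U_0$ and the history $\tau_1\dots\tau_{k-1}$.

- If the history is not a prefix of any $a^w$, then $\tau=a^*$, and $A_k$ outputs $a^*_k$.
- Otherwise, all strings $a^w$ that extend the history have the same $k$th letter $c$, because $k$ is not a fork. Then $\tau_k=c$ unless $E$ holds and $e=k$. The variable $A_k$ knows whether $e=k$. If so, then $s^*=k$, so it also knows whether $E$ holds. It outputs $a^*_k$ when $e=k$ and $E$ holds, and $c$ otherwise.

The SCM therefore induces $P$. □

**Proof of Prop. 2.** Choose three distinct points $z(s)\in\{0,1\}^2$, $s\in S$. Let $W,Z_1,Z_2$ be independent fair bits, let

$$A_s=W\cdot\mathbb 1\{(Z_1,Z_2)=z(s)\}\qquad(s\in S),$$

and set every other variable to $0$. This distribution lies in $\mathcal M(G)$.

Suppose an SCM over $H_S$ induces it. The observed parents of $W$ are constant, so $W$ is almost surely a function of $(U_t)_{t\in S}$.

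Fix $s\in S$. The event $(Z_1,Z_2)=z(s)$ has positive probability and is independent of the four confounders. On this event all observed parents of $A_s$ take fixed values, and $A_s=W$. Hence $W$ is almost surely also a function of $U_0$ and $(U_t)_{t\in S\setminus\{s\}}$.

These four sets of confounders have empty intersection. By Lemma 1, $W$ is constant, a contradiction. □

**Proof of Thm. 1(a).** Let $\mathbf B=\{Z_0,Z_1,Z_2\}$, let $G_0$ have the single edge $Z_0\to W$, and put $K=n-4$ and $G=G^+$. Prop. 1 applies with $I=\{1,\dots,K\}$ and gives a cover by the models $\mathcal M_\Omega(H_S)$. By Prop. 2, each is a proper subset of $\mathcal M_\Omega(G)$.

In $H_S$, the variables without observed parents are $Z_0,Z_1,Z_2$. They are unconfounded, so $H_S$ is anchored. Write $\mathbf A=\{A_1,\dots,A_K\}$. The maximal members of both $\mathcal C(G)$ and $\mathcal C(H_S)$ are $\{Z_0,W\}\cup\mathbf A$, $\{Z_1\}\cup\mathbf A$ and $\{Z_2\}\cup\mathbf A$. So $H_S$ is a rival.

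Finally, $\mathcal M_\Omega(G)$ is the image of a product of simplices under a polynomial map. A polynomial equality that does not hold throughout it therefore holds only on a nowhere dense subset. Discard every $H_S$ that entails such an equality. The remaining models have a dense union, and they are closed, so they still cover $\mathcal M_\Omega(G)$. □

**Proof of Thm. 1(b).** Put $m=\lfloor\log n/(2\log d)\rfloor-2$ and $\ell=\lfloor m/2\rfloor$. Then $m\to\infty$ and $d^{m+2}\le\sqrt n$. Let $\mathbf B=\{1,\dots,m-1\}$ and $W=m$, and let $A_1,\dots,A_K$ be the later vertices in order. Let $G_0$ be the subgraph on the first $m$ vertices, so that $G$ is a subgraph of $G^+$.

Call a vertex without observed parents a *root*. The following hold with probability tending to $1$.

1. The variable $W$ has at least one parent and two non-parents in $\mathbf B$. Let $Z_1,Z_2$ be the first two non-parents.
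2. The set $I$ of indices $k$ for which $A_k$ is a child of all of $W,Z_1,Z_2$ has size at least $3\sqrt n$. Indeed, given $G_0$, its size is binomial with parameters $n-m$ and $p^3$.
3. All roots lie in $\{1,\dots,\ell\}$. The probability of failure is at most $\sum_{j>\ell}(1-p)^{j-1}$.
4. Every vertex $j>m$ descends from every vertex $i\le\ell$. Considering paths of length two, the probability of failure is at most
$$\sum_{i\le\ell}\sum_{j>m}(1-p^2)^{j-i-1}\le p^{-4}(1-p^2)^{m-\ell}.$$

Assume these events, and let $P\in\mathcal M(G)$ have at most $d$ values per variable. Relabelling values, we may take $P\in\mathcal M_\Omega(G)$ with all $|\Omega_V|=d$. Since $3d^{m-1}(d^3-d)\le3\sqrt n\le|I|$, Prop. 1 gives $P\in\mathcal M(H_S)$ for some $S\subseteq I$. By Prop. 2, $\mathcal M(G)\not\subseteq\mathcal M(H_S)$.

The roots of $H_S$ lie in $\mathbf B$ and are unconfounded, so $H_S$ is anchored. Every member of $\mathcal C(H_S)$ lies in a set consisting of a root of $G_0$, its descendants in $G_0$, and all the $A_k$. By events 3 and 4, that set belongs to $\mathcal C(G)$. Thus $H_S$ is a rival, and $P$ violates Eq. (2). □

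**Proof of Cor. 1.** Choose $H_i$ in Eq. (4) with $P\in\mathcal M_\Omega(H_i)$. Parsimony prefers it to each of the finitely many graphs whose model on $\Omega$ contains $\mathcal M_\Omega(G)$. This proves the first claim.

For the second, let $D$ be a DAG. If $P\notin\mathcal M_\Omega(D)$, soundness prefers $H_i$ to $D$. Otherwise, every independence entailed by $D$ holds in $P$, and so is entailed by $G$. A DAG model is defined by its independences, so $\mathcal M_\Omega(G)\subseteq\mathcal M_\Omega(D)$. Parsimony then prefers $H_i$ to $D$. □

### A.2 Unbounded domains

**Proof of Prop. 3.** Fix SCMs for $P_0$ over $G$ and for $Q$ over $G_{\mathcal J}$, with all variables finite. We build an SCM over $G$.

*Exogenous variables.* Each exogenous variable of $G$ holds a sample of the corresponding variable in the SCM for $P_0$. If its descendant set is not in $\mathcal J$, it also holds a sample of the corresponding variable in the SCM for $Q$, unless that variable was absorbed in forming $G_{\mathcal J}$.

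For $C\in\mathcal J$, let $U_1,\dots,U_t$ be the exogenous variables with descendant set $C$.

- $U_1$ holds a sample $u_C$ of their merged variable in the SCM for $Q$, and a coin with success probability $\varepsilon/|\mathcal J|$.
- Each of $U_2,\dots,U_t$ holds a uniform guess of $u_C$.

All these pieces are independent. Define the flag $F_C$ to be $1$ if the coin succeeds and all guesses are correct, and $0$ otherwise. Then $0<\Pr(F_C=1)\le\varepsilon/|\mathcal J|$. Since the guesses are uniform, conditioning on $F_C=1$ does not change the law of $u_C$. On that event, every child of any $U_i$ knows $u_C$.

*Mechanisms.* The flags *of* an observed variable $V$ are the $F_C$ with $V\in C$. There is at least one, because $\mathcal J$ covers $\mathbf V$. They include the flags of all its observed parents, because each $C$ is closed under taking children. The variable $V$ acts as follows.

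- If all its flags are $0$, it applies its mechanism for $P_0$.
- If all its flags are $1$, it applies its mechanism for $Q$, and outputs a new symbol that encodes the flags and the result.
- Otherwise, it outputs a new symbol that encodes its flags.

New symbols lie outside the domain used for $P_0$, so the output of $V$ always reveals its flags.

These mechanisms respect $G$. If $V\in C$ has an observed parent in $C$, it reads $F_C$ from that parent. If it has none, it is a child of each of $U_1,\dots,U_t$ and computes $F_C$ directly. In each of the first two cases above, all observed parents of $V$ are in the same case, so they supply the values it needs.

Let $P$ be the induced distribution. All flags are $0$ with probability at least $1-\varepsilon$, and given this event the law is $P_0$. Hence $\|P-P_0\|_{\mathrm{TV}}\le\varepsilon$. Given the event $E$ that all flags are $1$, the law is $Q$, up to a relabelling of the values of each variable.

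*Any explanation of $P$.* Suppose $P\in\mathcal M(H)$. Since $P$ has finite support, some SCM over $H$ induces it. Fix $C\in\mathcal J$. The variables in $C$ almost surely display the same value of $F_C$, and each is a function of its exogenous ancestors in $H$. By Lemma 1, $F_C$ is almost surely a function of

$$\mathbf U_C=\{U\text{ exogenous in }H:\ De(U)\supseteq C\}.$$

As $F_C$ is not constant, $\mathbf U_C$ is nonempty. This proves claim 1.

If the members of $\mathcal J$ are maximal in $\mathcal C(H)$, then $\mathbf U_C$ consists of the variables with $De(U)=C$. These groups are disjoint, and they are exactly the groups merged in $H_{\mathcal J}$. Up to a null set, $E$ is an intersection of events that each concern one group. Conditioning on $E$ therefore leaves the groups and the remaining exogenous variables mutually independent. With the same mechanisms, this gives an SCM over $H_{\mathcal J}$ that induces $P(\cdot\mid E)$. Undoing the relabelling gives $Q\in\mathcal M(H_{\mathcal J})$. □

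**Proof of Thm. 2.** Finitely supported distributions are dense in $\mathcal M(G)$. So there are a finitely supported $P_0\in\mathcal M(G)$ and $\varepsilon\in(0,1)$ such that every member of $\mathcal M(G)$ within $\varepsilon$ of $P_0$ lies in $\mathcal M(H)$. Every distribution supplied by Prop. 3 for this $P_0$ and $\varepsilon$ then lies in $\mathcal M(H)$.

(i) Let $\mathcal J$ consist of all maximal members of $\mathcal C(G)$, and let $Q$ be a point mass. Claim 1 of Prop. 3 gives $\mathcal C(G)\subseteq\mathcal C(H)$.

(ii) For a rival, (i) gives $\mathcal C(G)=\mathcal C(H)$. With the same $\mathcal J$, claim 2 shows that every finitely supported $Q\in\mathcal M(G^\flat)$ lies in $\mathcal M(H^\flat)$. Take closures.

(iii) Let $\mathcal J$ consist of the descendant sets of the traceable variables of $H$. These sets are maximal in $\mathcal C(H)=\mathcal C(G)$, they cover $\mathbf V$, and $H_{\mathcal J}=H$. Every finitely supported $Q\in\mathcal M(G)$ lies in $\mathcal M(G_{\mathcal J})$, and hence in $\mathcal M(H)$ by claim 2. Take closures. □

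**Proof of Cor. 2.** Eq. (5) removes finitely many closed nowhere dense subsets of $\mathcal M(G)$, so $\mathcal O(G)$ is open and dense. If $P\in\mathcal O(G)\cap\mathcal M(H)$, then $H$ satisfies the hypothesis of Thm. 2. For anchored rivals, part (iii) gives Eq. (2).

Each $\mathcal O(G)$ contains a finitely supported distribution, and there are finitely many graphs on $n$ variables. Choose $d_0(n)$ large enough to accommodate one such distribution for each graph. □

**Proof of Thm. 3.** We first bound the sampling error. Put $\mu_N=\sum_{\mathbf v}\min\{P(\mathbf v),1/N\}$, which tends to $0$ by dominated convergence. For each $\mathbf v$,

$$\mathbb E|\hat P_N(\mathbf v)-P(\mathbf v)|\le\min\Big\{2P(\mathbf v),\sqrt{P(\mathbf v)/N}\Big\}\le2\sqrt{P(\mathbf v)\min\{P(\mathbf v),1/N\}}.$$

By Cauchy–Schwarz, $\mathbb E\|\hat P_N-P\|_{\mathrm{TV}}\le\sqrt{\mu_N}$.

Next, $\mathbb E k_N=\sum_{\mathbf v}\big(1-(1-P(\mathbf v))^N\big)$ lies between $N\mu_N/2$ and $N\mu_N$. The indicators that distinct outcomes appear in the sample are negatively correlated, so $\operatorname{Var}k_N\le\mathbb Ek_N$. Since also $k_N\ge1$, Chebyshev's inequality shows that $\mathbb Ek_N/k_N$ is bounded in probability.

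Thus $\lambda_N=(k_N/N)^{1/4}$ tends to $0$ in probability, and $\|\hat P_N-P\|_{\mathrm{TV}}=O_p(\lambda_N^2)$. There are two cases for a graph $H$.

- If $P\in\mathcal M(H)$, then $\mathcal S(H)/\lambda_N\to\operatorname{pen}(H)$ in probability.
- If $P\notin\mathcal M(H)$, then $\mathcal S(H)$ converges in probability to a positive constant, because $\mathcal M(H)$ is closed.

With probability tending to $1$, every minimizer $\hat H$ over a family containing $G$ therefore has $P\in\mathcal M(\hat H)$ and $\operatorname{pen}(\hat H)\le\operatorname{pen}(G)$.

Since $P\in\mathcal O(G)$, Thm. 2 applies to $\hat H$. Part (i) gives $\mathcal C(G)\subseteq\mathcal C(\hat H)$, and the first coordinate of the penalty forces equality. Part (ii) then gives $\mathcal M(G^\flat)\subseteq\mathcal M(\hat H^\flat)$. As $r$ is strictly increasing under inclusion of models, the second coordinate forces equality. This proves claim 1.

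If $\hat H$ is anchored, part (iii) gives $\mathcal M(G)\subseteq\mathcal M(\hat H)$, and the third coordinate forces equality. This proves claim 2. □
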